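\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\tr}{^{\mathrm{T}}}
\newtheorem{assumption}{A\!\!}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short, Self-Contained Coverage Proof for\\ Confidence Bands with Paley-Wiener Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives an elementary proof that the confidence bands of Cs\'aji and Horv\'ath cover a band-limited regression function with the prescribed probability, for every sample size. The algorithm and its constants are unchanged. One chain of inequalities shows that the true function values satisfy the constraints which define the band, so the theory of minimum norm interpolation is not needed. Exact observations are treated first, then noisy ones. The concentration bound and the guarantee of the gradient-perturbation step, which earlier proofs quote, are each proved in a few lines. Finally, the concentration bound is shown to follow from the coverage theorem, hence it cannot be traded for a weaker estimate.
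\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} estimate of a regression function is much more useful if we also know how far it can be from the truth. A {\em simultaneous confidence band} provides this information at all inputs at once. Gaussian process regression gives related regions under a Gaussian model \cite{gp}, while conformal prediction is distribution-free, but its target is the next observation \cite{conformal}.

For {\em band-limited} functions, Cs\'aji and Horv\'ath \cite{source} constructed bands with {\em nonasymptotic} guarantees which need no parametric model of the function or of the noise. Their main result, \cite[Theorem 2]{source}, draws on minimum norm interpolation, Hoeffding's inequality, and the {\em kernel gradient perturbation} (KGP) method \cite{kgp}. The guarantee of the latter rests, in turn, on an ordering theorem for data perturbation methods \cite[Theorem 2.17]{kolumban} and on the outer approximation of Sign-Perturbed Sums (SPS) regions \cite{sps}.

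The construction was refined in \cite{improving,voting}, and it has a deterministic relative in \cite{scharnhorst}. The closest earlier argument is the recent proof of \cite[Theorem 4]{mince}, given for a variant of the bands. It works on the same kind of event as we do, but within the minimum norm framework, and it takes the guarantee at the observed inputs as an assumption. Gamboa and Roustant \cite{gamboa} give a short proof for exact observations through the power function, but for a wider band.

In this paper, we prove the theorem of \cite{source} by checking that {\em one vector}, that of the true function values, is feasible for the problems solved by the algorithm. The splitting of the risk into two parts is taken from \cite{source}. The tools are classical, and they are credited where they appear. Our contribution is the short route, which goes from the assumptions to the guarantee without quoting any theorem on kernel methods, concentration or resampling.

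\section{Kernels and Band-Limited Functions}
Fix $\eta>0$. The {\em Paley-Wiener space} $\CH$ consists of the continuous, square-integrable $f:\RR\to\RR$ whose Fourier transform vanishes outside $[-\eta,\eta]$. It carries the $\mathcal{L}^2$ inner product and norm. Its kernel is
$$
k(x,s)\doteq\frac{1}{2\pi}\int_{-\eta}^{\eta}e^{\mathrm{i}\omega(x-s)}\,\mathrm{d}\omega
=\frac{\sin(\eta(x-s))}{\pi(x-s)},
$$
with $k(s,s)=\eta/\pi$. The Fourier transform of $k(\cdot,s)$ is $e^{-\mathrm{i}\omega s}$ on $[-\eta,\eta]$ and zero elsewhere. Thus, Plancherel's formula and Fourier inversion give $\langle f,k(\cdot,s)\rangle=f(s)$ for $f\in\CH$.

Consequently, $K\doteq[k(s_i,s_j)]_{i,j}$ is the matrix of inner products of the functions $k(\cdot,s_i)$. For finitely many distinct points $\{s_i\}$, these functions are linearly independent, as the exponentials $e^{-\mathrm{i}\omega s_i}$ are, so $K$ is positive definite. The only other fact we need is {\em Bessel's inequality}.

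\begin{lemma}\label{lem:bessel}
Let $f\in\CH$, let the points $\{s_i\}$ be distinct, and let $z$ be the vector of the values $f(s_i)$. Then $z\tr K^{-1}z\le\|f\|^2$.
\end{lemma}
\begin{proof}
With $a\doteq K^{-1}z$, we have
\begin{equation}\label{eq:square}
0\le\Big\|f-\sum_i a_ik(\cdot,s_i)\Big\|^2=\|f\|^2-2a\tr z+a\tr Ka,
\end{equation}
and the right-hand side equals $\|f\|^2-z\tr K^{-1}z$.
\end{proof}

\section{Nonparametric Confidence Bands}
We observe $y_j=f_*(x_j)+\varepsilon_j$ for $j\in[n]\doteq\{1,\dots,n\}$, where $f_*$ is the unknown regression function.

\subsection{Objectives and Reliability}
A band $I$ assigns a data-dependent interval $[I_1(x),I_2(x)]$ to each $x\in\CD\doteq[0,1]$. Its {\em reliability} is
$$
\nu(I)\doteq\BP\big(\,\forall x\in\CD: I_1(x)\le f_*(x)\le I_2(x)\,\big).
$$
We bound $\nu(I)$ from below by exhibiting an event, the same for all $x$, on which these inequalities hold.

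\subsection{Main Assumptions}
The hypotheses are those of \cite{source}.
\setcounter{assumption}{-1}
\begin{assumption}
The pairs $(x_j,y_j)$ are i.i.d., with $\BE[y_j^2]<\infty$.
\end{assumption}
\begin{assumption}
The variables $\varepsilon_j$ and $-\varepsilon_j$ have the same law.
\end{assumption}
\begin{assumption}
Each $x_j$ is uniform on $\CD$.
\end{assumption}
\begin{assumption}
We have $f_*\in\CH$, $|f_*|\le1$ on $\CD$, and $\int_{\RR\setminus\CD}f_*^2\le\delta_0$ for a known $\delta_0>0$.
\end{assumption}
The inputs are almost surely distinct, and we discard the null event on which they are not. Symmetry of the noise matters only in Section \ref{sec:kgp}.

\section{Confidence Bands: Noise-Free Case}
\subsection{Bounding the Norm}
For a risk $\alpha\in(0,1)$ and a fixed $d\in[n]$, put
$$
t_d\doteq\sqrt{\frac{\ln(1/\alpha)}{2d}},\qquad
\kappa_d\doteq\frac1d\sum_{j=1}^d f_*^2(x_j)+t_d+\delta_0 .
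$$
The next lemma involves only the inputs, so it also serves in the noisy case. In \cite{source} it is deduced from Hoeffding's inequality \cite{hoeffding}. We prove it directly, by the standard change of measure argument, cf.\ \cite[Lemma 2.2]{blm}.

\begin{lemma}\label{lem:norm}
Under A0, A2 and A3, $\BP(\|f_*\|^2\le\kappa_d)\ge1-\alpha$.
\end{lemma}
\begin{proof}
The variables $U_j\doteq f_*^2(x_j)\in[0,1]$ are i.i.d., with mean $M\doteq\int_\CD f_*^2\ge\|f_*\|^2-\delta_0$. Let $\psi(s)\doteq\ln\BE[e^{s(M-U_1)}]$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(s)$ is the variance of $U_1$ under the probability measure $e^{s(M-U_1)-\psi(s)}\,\mathrm{d}\BP$. This variance is at most $1/4$, since $|U_1-1/2|\le1/2$. Hence $\psi(s)\le s^2/8$. Markov's inequality for $\exp(4t_d\sum_j(M-U_j))$ now gives
\begin{align*}
\BP(\|f_*\|^2>\kappa_d)&\le\BP\Big(\sum_{j=1}^d(M-U_j)>d\,t_d\Big)\\
&\le e^{d\psi(4t_d)-4dt_d^2}\le e^{-2dt_d^2}=\alpha.\qedhere
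\end{align*}
\end{proof}

\subsection{Interval Endpoints}
If $y_j=f_*(x_j)$ for all $j$, then $\kappa_n$ can be computed from the data. At an observed input $x_j$, the band of \cite{source} is the single point $y_j$. At any other $x_0\in\CD$, its endpoints are the smallest and the largest $y_0$ with
\begin{equation}\label{eq:free}
(y_0,\dots,y_n)\,K_0^{-1}(y_0,\dots,y_n)\tr\le\kappa_n,
\end{equation}
where $K_0\doteq[k(x_i,x_j)]_{i,j=0}^n$. These are the roots of a quadratic equation. If \eqref{eq:free} has no solution, the interval is empty.

\begin{theorem}\label{thm:free}
Under A0, A2 and A3, with exact observations, this band has $\nu(I)\ge1-\alpha$.
\end{theorem}
\begin{proof}
If $\|f_*\|^2\le\kappa_n$, then by Lemma \ref{lem:bessel} the value $y_0=f_*(x_0)$ satisfies \eqref{eq:free} at every unobserved $x_0$. Apply Lemma \ref{lem:norm}.
\end{proof}

\begin{remark}
This band is described as overly optimistic in \cite[Section 2.2]{gamboa}, because it is built from finite-dimensional interpolants. Lemma \ref{lem:bessel} applies to $f_*$ itself, so the concern does not affect the guarantee.
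\end{remark}

\section{Confidence Bands with Measurement Noise}
For noisy data, the algorithm of \cite{source} fixes $d\in[n]$ and a second risk $\beta\in(0,1)$. It starts from any intervals with
\begin{equation}\label{eq:box}
\BP\big(\,\forall j\in[d]: \nu_j\le f_*(x_j)\le\mu_j\,\big)\ge1-\beta .
\end{equation}
Infinite endpoints are allowed. The main theorem uses nothing about the intervals beyond \eqref{eq:box}, so the reader may go directly to Section \ref{sec:main}. To leave no work to the references, we first verify \eqref{eq:box} for the KGP intervals suggested in \cite{source}.

\subsection{Confidence Intervals at the Observed Inputs}\label{sec:kgp}
For this particular choice, A1 is understood {\em conditionally on the input}. This is no extra demand on the method: the KGP theorem quoted in \cite{source} assumes that the noises are independent of the inputs \cite[Assumption 2]{kgp}, and independence is part of A1 as restated in \cite{improving}.

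We recall the construction. Let $K_1\doteq[k(x_i,x_j)]_{i\in[n],j\in[d]}$, and let $K_2$ consist of its first $d$ rows. For a constant $\lambda>0$ and constant positive weights $W=\mathrm{diag}(w_1,\dots,w_n)$, put
$$
\Phi\doteq\begin{bmatrix}(W/n)^{1/2}K_1\\ (\lambda K_2)^{1/2}\end{bmatrix},\qquad
v\doteq\begin{bmatrix}(W/n)^{1/2}y\\ 0_d\end{bmatrix},
$$
where $y\doteq(y_1,\dots,y_n)\tr$. Let $\CG$ be the group of sign changes of the first $d$ coordinates of $\RR^{n+d}$. Choose integers $0<q<m$ with $q/m\le\beta$. Let $G_0$ be the identity. Draw $G_1,\dots,G_{m-1}\in\CG$ and a permutation $\sigma$ of $\{0,\dots,m-1\}$ uniformly, independently of each other and of the data. For $\theta\in\RR^d$, define
$$
Z_i(\theta)\doteq\frac1n\big\|(\Phi\tr\Phi)^{-1/2}\Phi\tr G_i(v-\Phi\theta)\big\|^2 .
$$
Order the $m$ pairs $(Z_i(\theta),\sigma(i))$ lexicographically. The vector $\theta$ is {\em accepted} if pair $0$ is not among the $q$ largest.

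The confidence ellipsoid is $\{\theta:Z_0(\theta)\le r\}$. Its radius $r$ is the $q$th largest of the numbers
$$
\gamma_i\doteq\inf_{\rho\ge0}\,\sup_{\theta}\,\big[Z_0(\theta)+\rho\,(Z_i(\theta)-Z_0(\theta))\big],
$$
for $i\in[m-1]$, which may be infinite.\footnote{This is the semidefinite program of \cite[Section VI.B]{sps}: its matrix inequality says that the quadratic function in brackets is at most $\gamma$ everywhere. Also, $Z_0(\theta)=\frac1n\|\Phi(\theta-\hat\theta)\|^2$ for the least squares estimate $\hat\theta$, so the ellipsoid is that of \cite{source}. In the closed formulas printed there for the extreme values $\nu_j,\mu_j$, the matrix $P$ should read $P^{-1}$.} Finally, $\nu_j$ and $\mu_j$ are the infimum and the supremum of $(K_2\theta)_j$ over the ellipsoid. If no $\theta$ is accepted, the intervals are declared empty.

The proof below uses one extra random group element, a known device for randomization tests, cf.\ \cite{sps,hemerik,dobriban}.

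\begin{lemma}\label{lem:kgp}
Assume A0, A2, and that $\varepsilon_j$ is symmetric given $x_j$. Then the KGP intervals satisfy \eqref{eq:box}, even conditionally on the inputs.
\end{lemma}
\begin{proof}
Condition on the inputs, and let
$$
\tilde\theta\doteq K_2^{-1}(f_*(x_1),\dots,f_*(x_d))\tr,\qquad e\doteq v-\Phi\tilde\theta .
$$
The coordinates of $e$ are independent, and the first $d$ of them, $\sqrt{w_j/n}\,\varepsilon_j$, are symmetric. So, for one more independent uniform $G\in\CG$, the list $(G_ie)_i$ has the same law as $(G_iGe)_i$. The matrices $G,G_1G,\dots,G_{m-1}G$ are i.i.d.\ and independent of $e$. Hence the $m$ distinct pairs $(Z_i(\tilde\theta),\sigma(i))$ are exchangeable, and $\tilde\theta$ is accepted with probability $1-q/m\ge1-\beta$.

If it is accepted, then $Z_i(\tilde\theta)\ge Z_0(\tilde\theta)$ for at least $q$ indices $i\ge1$. For each of them, taking $\theta=\tilde\theta$ in the supremum gives $\gamma_i\ge Z_0(\tilde\theta)$. Thus $r\ge Z_0(\tilde\theta)$, and so $f_*(x_j)=(K_2\tilde\theta)_j\in[\nu_j,\mu_j]$ for all $j\in[d]$.
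\end{proof}

\subsection{Interval Endpoints with Measurement Noise}\label{sec:main}
Given the intervals, the algorithm sets
$$
\tau\doteq\frac1d\sum_{j=1}^d\max\{\nu_j^2,\mu_j^2\}+t_d+\delta_0 .
$$
For $x_0\in\CD\setminus\{x_1,\dots,x_d\}$, let $\widetilde K_0\doteq[k(x_i,x_j)]_{i,j=0}^d$. The endpoints $I_1(x_0)$ and $I_2(x_0)$ are the infimum and the supremum of $z_0$ over the vectors $z=(z_0,\dots,z_d)\tr$ with
\begin{equation}\label{eq:noisy}
z\tr\widetilde K_0^{-1}z\le\tau,\qquad \nu_j\le z_j\le\mu_j\quad(j\in[d]).
\end{equation}
If there is no such vector, the interval is empty. At $x_j$, for $j\in[d]$, the band is $[\nu_j,\mu_j]$. We can now prove the main result of \cite{source}.

\begin{theorem}\label{thm:main}
Assume A0--A3, and let $\alpha,\beta\in(0,1)$. For any intervals with property \eqref{eq:box}, the band above has
$$
\nu(I)\ge1-\alpha-\beta .
$$
\end{theorem}
\begin{proof}
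With probability at least $1-\alpha-\beta$, the events of Lemma \ref{lem:norm} and of \eqref{eq:box} both occur. Suppose that they do. The band then covers $f_*$ at $x_1,\dots,x_d$. At any other $x_0\in\CD$, the vector $z\doteq(f_*(x_0),\dots,f_*(x_d))\tr$ has $\nu_j\le z_j\le\mu_j$, hence also $z_j^2\le\max\{\nu_j^2,\mu_j^2\}$, for $j\in[d]$. Together with Lemma \ref{lem:bessel}, this gives
$$
z\tr\widetilde K_0^{-1}z\;\le\;\|f_*\|^2\;\le\;\kappa_d\;\le\;\tau .
$$
So $z$ satisfies \eqref{eq:noisy}, and $I_1(x_0)\le f_*(x_0)\le I_2(x_0)$.
\end{proof}

\begin{remark}
The event of Lemma \ref{lem:norm} depends only on the inputs, and Lemma \ref{lem:kgp} holds given the inputs. In the setting of Lemma \ref{lem:kgp}, the same proof therefore yields $\nu(I)\ge(1-\alpha)(1-\beta)$.
\end{remark}

\section{Comparison with Earlier Proofs}
The proof is complete. It shares its two events with \cite{source,mince}, and it saves work in three places.

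First, those papers interpret the constraint through the minimum norm interpolant of each candidate vector, which calls for the existence, the form and the minimality of that interpolant. This shows that the band is the exact envelope of a set of functions, which is more than coverage requires. Here, the sign of the square \eqref{eq:square} suffices.

Second, no separate norm lemma is needed for noisy data, cf.\ \cite[Lemma 2]{source} and \cite[Lemma 5]{mince}. Its place is taken by the last inequality of the chain.

Third, the two paragraphs proving Lemma \ref{lem:kgp} replace the representer theorem, the KGP theorem with the ordering theorem behind it, the identification of KGP regions with SPS regions, and the duality theory of the SPS ellipsoid.

The only analytic estimate left is Lemma \ref{lem:norm}. One might hope to replace it with something cruder, such as Chebyshev's inequality. However, the coverage statement already contains the full exponential bound.

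\begin{proposition}
Let $f_*\neq0$ satisfy A3 with $\delta_0=\int_{\RR\setminus\CD}f_*^2$. The conclusion of Theorem \ref{thm:free}, for all $n$ and $\alpha$, implies that of Lemma \ref{lem:norm}, for all $d$ and $\alpha$.
\end{proposition}
\begin{proof}
Now $M=\|f_*\|^2-\delta_0$. Fix $d$ and $t>0$, and let $p$ be the probability that the average of $U_1,\dots,U_d$ is below $M-t$. We have to show that $p\le e^{-2dt^2}$, and we may assume $t\le M$. Fix $0<s<t$, and put $h\doteq(t-s)/2$.

Let $Q_\ell$ be the quantity $z\tr K^{-1}z$ for $f_*$ and the first $\ell$ inputs of an infinite sample. Minimizing \eqref{eq:square} over $a$ shows that $\|f_*\|^2-Q_\ell$ is the squared distance from $f_*$ to the span of $k(\cdot,x_1),\dots,k(\cdot,x_\ell)$. Almost surely, the inputs are dense in $\CD$. A function in $\CH$ orthogonal to every $k(\cdot,x_j)$ then vanishes on $\CD$ and, being analytic, is zero. Thus $Q_\ell\to\|f_*\|^2$ almost surely, cf.\ \cite[Remark 2]{mince}. Fix $\ell$ with $c\doteq\BP(Q_\ell>\|f_*\|^2-h)>0$.

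Take $n=\ell+bd$ and $\alpha=e^{-2ns^2}$, so that $t_n=s$. With probability $c\,p^b$, we have $Q_\ell>\|f_*\|^2-h$, and the average of the $U_j$ is below $M-t$ in each of the $b$ subsequent blocks of length $d$. If $b$ is so large that $\ell/n\le h$, then on this event
$$
\kappa_n\le\ell/n+(M-t)+s+\delta_0\le\|f_*\|^2-h<Q_\ell .
$$
Adding points enlarges the span, so the true values violate \eqref{eq:free} at every unobserved $x_0$. As the solutions of \eqref{eq:free} form an interval, the band misses $f_*$. Hence $c\,p^b\le\alpha\le e^{-2bds^2}$. Take $b$th roots, let $b\to\infty$, and then let $s\to t$.
\end{proof}

\section{Conclusions}
The coverage theorem for Paley-Wiener confidence bands was derived from one nonnegative square, one exponential moment bound and the union bound. One extra sign change was enough to validate the KGP intervals. The exponential bound is itself a consequence of the noise-free theorem, so every proof of that theorem also establishes it.

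\begin{thebibliography}{99}
\bibitem{gp} C.~E. Rasmussen and C.~K.~I. Williams, {\em Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem{conformal} V.~Vovk, A.~Gammerman, and G.~Shafer, {\em Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{source} B.~Cs. Cs\'aji and B.~Horv\'ath, ``Nonparametric, nonasymptotic confidence bands with Paley-Wiener kernels for band-limited functions,'' arXiv:2206.13629, 2022.

\bibitem{kgp} B.~Cs. Cs\'aji and K.~B. Kis, ``Distribution-free uncertainty quantification for kernel methods by gradient perturbations,'' {\em Machine Learning}, vol.~108, 2019, arXiv:1812.09632.

\bibitem{kolumban} S.~Kolumb\'an, {\em System Identification in Highly Non-Informative Environment}. PhD thesis, 2016.

\bibitem{sps} B.~Cs. Cs\'aji, M.~C. Campi, and E.~Weyer, ``Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models,'' {\em IEEE Transactions on Signal Processing}, vol.~63, 2015.

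\bibitem{improving} B.~Cs. Cs\'aji and B.~Horv\'ath, ``Improving kernel-based nonasymptotic simultaneous confidence bands,'' arXiv:2401.15791, 2024.

\bibitem{voting} B.~Cs. Cs\'aji and B.~Horv\'ath, ``Derandomizing simultaneous confidence regions for band-limited functions by improved norm bounds and majority-voting schemes,'' arXiv:2506.17764, 2025.

\bibitem{scharnhorst} P.~Scharnhorst, E.~T. Maddalena, Y.~Jiang, and C.~N. Jones, ``Robust uncertainty bounds in reproducing kernel Hilbert spaces: A convex optimization approach,'' arXiv:2104.09582, 2021.

\bibitem{mince} B.~Cs. Cs\'aji and B.~Horv\'ath, ``MiNCE: Nonparametric, strongly consistent confidence envelopes for band-limited functions and their smoothed spectra,'' arXiv:2609.09436, 2026.

\bibitem{gamboa} F.~Gamboa and O.~Roustant, ``Non-asymptotic confidence regions on RKHS. The Paley-Wiener and standard Sobolev space cases,'' arXiv:2507.06657, 2025.

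\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\em Journal of the American Statistical Association}, vol.~58, 1963.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{hemerik} J.~Hemerik and J.~Goeman, ``Exact testing with random permutations,'' {\em TEST}, vol.~27, 2018, arXiv:1411.7565.

\bibitem{dobriban} E.~Dobriban, ``Consistency of invariance-based randomization tests,'' arXiv:2104.12260, 2021.
\end{thebibliography}

\end{document}
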